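\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RmbC}{\mathrm{RmbC}}
\newcommand{\RCbr}{\mathrm{RCbr}}
\newcommand{\RCw}{\mathrm{RCbr}^{\wedge}}
\newcommand{\BI}{\mathsf{BI}}
\newcommand{\ax}[1]{(\mathrm{#1})}
\newcommand{\cmp}{{\sim}}
\newcommand{\con}{{\circ}}
\newcommand{\inc}{{\bullet}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\Int}{int}

\title{Double negation and a De Morgan law in self-extensional paraconsistent logic: Existence and limits}
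\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A logic is self-extensional if provably equivalent formulas can replace each other in every context. For a paraconsistent negation over classical positive logic this is a severe constraint. In the presence of excluded middle and both double negation laws, it already rules out all finite algebraic models.

We prove that such a negation can nevertheless satisfy excluded middle, both double negation laws and the De Morgan implication $\neg(\alpha\wedge\beta)\to(\neg\alpha\vee\neg\beta)$. Equivalently, the logic of formal inconsistency $\RCbr$ remains paraconsistent when consistency is required to propagate through conjunction. The model is a countable algebra of finite unions of real intervals, on which the negation is built by a general position argument. The construction also determines the theorems of this logic in which $\neg$ and $\circ$ are not nested.

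We then show that, over $\RCbr$, the propagation axiom of an arbitrary truth function is derivable, or equivalent to that of conjunction, or explosive. Finally, we classify all extensions of $\RmbC(\mathrm{ciw})$ by any set of twenty-three standard axioms, including the six De Morgan implications. Exactly seven of these logics are maximal among the paraconsistent ones, and the new logic is one of them.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A paraconsistent negation gives up the law that a contradiction implies everything. A basic problem of the subject is to find out how much of classical negation can be kept after that. The problem is particularly sharp for \emph{self-extensional} logics, in which provable equivalence is a congruence and the Lindenbaum--Tarski construction is available. Adding replacement destroys the paraconsistency of da Costa's calculus $C_1$~\cite{Urbas,CCF}. B\'eziau~\cite{Beziau} showed that it is incompatible with a paraconsistent negation satisfying double negation and $\neg(\alpha\wedge\neg\alpha)$. Carnielli and Marcos~\cite{CM} found further obstructions for the Logics of Formal Inconsistency (LFIs), and asked whether their basic systems have self-extensional paraconsistent extensions.

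Positive answers are of two kinds. Reading $\neg$ as ``not necessarily'' in a normal modal logic gives replacement and several De Morgan implications. Avron and Zamansky~\cite{AZ} showed that the logics obtained in this way from $\mathbf{B}$ and $\mathbf{S5}$ admit almost no further standard axioms. These logics lack $\alpha\to\neg\neg\alpha$. On the other hand, Carnielli, Coniglio and Fuenmayor~\cite{CCF} introduced the minimal self-extensional LFI, called $\RmbC$. Coniglio, Figallo and Testa~\cite{CFT} showed that its extensions $\RCbr$ and $\mathrm{RCie}$, which have both double negation laws, are paraconsistent. These logics have none of the De Morgan implications, and consistency propagates through none of their binary connectives.

Coniglio and Mallea~\cite{CMa} recently asked how far $\RmbC$ can be extended axiomatically, and settled the question for all pairs among fourteen principal axioms. They also proved that an involution satisfying excluded middle on a finite Boolean algebra is the complement. Hence no search for finite models can show that an extension of $\RCbr$ is paraconsistent. The present paper is concerned with this region, and contains three results.

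First, we prove that double negation and a De Morgan law can coexist: the logic
\[
\RCw:=\RCbr+\bigl(\neg(\alpha\wedge\beta)\to(\neg\alpha\vee\neg\beta)\bigr)
\]
is paraconsistent (Theorem~\ref{thm:main}). The added axiom is equivalent to da Costa's propagation of consistency through conjunction. The model is built step by step, a standard method in algebraic logic (see~\cite{HH}). The difficulty is that the De Morgan law bounds each new value $\neg s$ from above and from below, while the equation $\neg\neg s=s$ creates further instances of the law. We work with sets of real numbers and give $\neg s$ boundary points that have never been used. This makes the further instances harmless. Most of the proof goes into showing that such a choice always remains possible.

Second, we determine the strength of this logic. For formulas in which $\neg$ and $\circ$ are not nested, the double negation laws add nothing to the other axioms except the consistency of $\top$ (Theorem~\ref{thm:degree}). Moreover, up to equivalence, the axiom for conjunction is the only underivable propagation axiom, for any truth function, that $\RCbr$ admits without explosion (Theorem~\ref{thm:unique}).

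Third, we classify the extensions of $\RmbC(\mathrm{ciw})$, in which consistency means non-contradiction, by arbitrary sets of twenty-three axioms. The list combines the principal axioms of~\cite{CMa} with the De Morgan and strong propagation axioms from the family of Avron, Konikowska and Zamansky~\cite{AKZ}. There are exactly seven maximal paraconsistent combinations, up to equivalence (Theorem~\ref{thm:class}). Six are witnessed by small or previously known algebras, and the seventh is $\RCw$.

Section~\ref{sec:prelim} fixes the logics and their semantics. Section~\ref{sec:model} constructs the model. Section~\ref{sec:limits} proves the classification results, and Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{The logic \texorpdfstring{$\RmbC$}{RmbC} and its algebraic semantics}

Formulas are built from variables with $\wedge,\vee,\to,\neg,\circ$. The logic $\RmbC$~\cite{CCF} extends classical positive logic by the schemas
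\[
\alpha\vee\neg\alpha,\qquad \con\alpha\to(\alpha\to(\neg\alpha\to\beta)),
\]
and by two rules: if $\alpha\leftrightarrow\beta$ is a theorem, so are $\neg\alpha\leftrightarrow\neg\beta$ and $\con\alpha\leftrightarrow\con\beta$. A formula follows from $\Gamma$ if it is a theorem or is provably implied by a finite conjunction of members of $\Gamma$. We write $\RmbC(Ax)$ for the extension by a set $Ax$ of schemas. We treat $\bot:=p\wedge\neg p\wedge\con p$ and $\top:=\bot\to\bot$ as constants, so that every truth function is expressible.

A \emph{BALFI} is a Boolean algebra, with complement $\cmp$, expanded by unary operations $\neg$ and $\circ$ such that $x\vee\neg x=1$ and $x\wedge\neg x\wedge\con x=0$. Let $\BI(Ax)$ be the variety of BALFIs in which the schemas in $Ax$ always take the value $1$. The Lindenbaum--Tarski argument of~\cite[Section~2]{CCF} applies to any $Ax$ and gives the following.

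\begin{theorem}[\cite{CCF}]\label{thm:complete}
A formula is a theorem of $\RmbC(Ax)$ if and only if it takes the value $1$ under every valuation in every member of $\BI(Ax)$.
\end{theorem}

A BALFI is \emph{paraconsistent} if $x\wedge\neg x\neq0$ for some $x$. Thus $\RmbC(Ax)$ is paraconsistent, that is, $q$ does not follow from $\{p,\neg p\}$, exactly when $\BI(Ax)$ has a paraconsistent member. Otherwise we call the logic \emph{explosive}.

All our logics contain the axiom
\[
\ax{ciw}\qquad \con\alpha\vee(\alpha\wedge\neg\alpha),
\]
which says that $\con x=\cmp(x\wedge\neg x)$. Put
\[
\inc x:=x\wedge\neg x,\qquad \Box x:=\cmp\neg x .
\]
Then $x$ is the disjoint join of $\Box x$ and $\inc x$, and in $\BI(\mathrm{ciw})$ we have
\begin{equation}\label{eq:basic}
\Box x=x\wedge\con x,\qquad \neg x=\cmp x\vee\inc x,\qquad \con x=\cmp\inc x=\cmp x\vee\Box x,\qquad \neg0=\con0=1 .
\end{equation}
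Conversely, every map $\bullet$ on a Boolean algebra with $\inc x\leq x$ determines a member of $\BI(\mathrm{ciw})$ through these equations.

\subsection{The axioms}
\label{sec:axioms}

Let $\mathcal{A}$ be the following set of twenty-three schemas, where $\#\in\{\wedge,\vee,\to\}$:
\[
\begin{array}{llll}
\ax{ce}&\alpha\to\neg\neg\alpha &\ax{cf}&\neg\neg\alpha\to\alpha\\
\ax{ci}&\neg\con\alpha\to(\alpha\wedge\neg\alpha)&\ax{cl}&\neg(\alpha\wedge\neg\alpha)\to\con\alpha\\
\ax{i1}&\neg\con\alpha\to\alpha&\ax{i2}&\neg\con\alpha\to\neg\alpha\\
\ax{a_\circ}&\con\con\alpha&\ax{a_\neg}&\con\alpha\to\con\neg\alpha\\
\ax{ca_\#}&(\con\alpha\wedge\con\beta)\to\con(\alpha\#\beta)&&\\[2mm]
\ax{o^1_\#}&\con\alpha\to\con(\alpha\#\beta)&\ax{o^2_\#}&\con\beta\to\con(\alpha\#\beta)\\
\ax{n^l_\wedge}&\neg(\alpha\wedge\beta)\to(\neg\alpha\vee\neg\beta)\quad&\ax{n^r_\wedge}&(\neg\alpha\vee\neg\beta)\to\neg(\alpha\wedge\beta)\\
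\ax{n^l_\vee}&\neg(\alpha\vee\beta)\to(\neg\alpha\wedge\neg\beta)&\ax{n^r_\vee}&(\neg\alpha\wedge\neg\beta)\to\neg(\alpha\vee\beta)\\
\ax{n^l_\to}&\neg(\alpha\to\beta)\to(\alpha\wedge\neg\beta)&\ax{n^r_\to}&(\alpha\wedge\neg\beta)\to\neg(\alpha\to\beta)
\end{array}
\]
The first eleven are principal axioms in the sense of~\cite{CMa}; the other three principal axioms hold in $\RmbC(\mathrm{ciw})$. For the last twelve, see~\cite{AKZ}. All of them hold in the two-element algebra with $\neg x=\cmp x$ and $\con x=1$. Hence neither $\{p,\con p\}$ nor $\{\neg p,\con p\}$ is trivial, and every paraconsistent extension considered here is an LFI.

In $\BI(\mathrm{ciw})$, each of $\ax{n^l_\wedge}$ and $\ax{ca_\wedge}$ is equivalent to
\[
\ax{C}\qquad \Box x\wedge\Box y\leq\Box(x\wedge y).
\]
For the first, take complements. For the second, $\cmp(x\wedge y)\leq\con(x\wedge y)$ always holds, so we may meet both sides with $x\wedge y$ and use~\eqref{eq:basic}.

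Following~\cite{CFT}, put $\RCbr=\RmbC(\mathrm{ciw},\mathrm{ce},\mathrm{cf})$ and $\mathrm{RCie}=\RCbr+\ax{ci}$. Then
\[
\RCw=\RmbC(\mathrm{ciw},\mathrm{ce},\mathrm{cf},\mathrm{ca}_\wedge).
\]
A model of $\RCw$ is thus a Boolean algebra with an operation $\neg$ satisfying
\begin{equation}\label{eq:three}
x\vee\neg x=1,\qquad \neg\neg x=x,\qquad \neg(x\wedge y)\leq\neg x\vee\neg y .
\end{equation}

\section{A paraconsistent model of \texorpdfstring{$\RCw$}{RCbr with conjunctive propagation}}
\label{sec:model}

In the model of $\mathrm{RCie}$ given in~\cite{CFT}, each contradiction $\inc x$ is zero or an atom. The next observation shows that models of $\RCw$ must be very different.

\begin{proposition}\label{prop:split}
In a model of $\RCw$, if $\inc x\neq0$, then $\inc\Box x\neq0$ and $\inc\inc x\neq0$.
\end{proposition}

\begin{proof}
Since $\Box$ is injective and $\Box x\neq x$, we have $\Box\Box x\neq\Box x$. If $\inc\inc x=0$, then $\neg\inc x=\con x$. So $\neg\con x=\inc x$, that is, $\Box\con x=\con x$. Now $\ax{C}$ gives $\Box\Box x=\Box(x\wedge\con x)\geq\Box x\wedge\con x=\Box x$, a contradiction.
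\end{proof}

Every element with $\inc x\neq0$ therefore splits into two elements with the same property, and so on indefinitely. This suggests working with intervals.

\subsection{Interval sets and partial negations}

Let $\II$ be the Boolean algebra of subsets of $\RR$ generated by the rays $[a,\infty)$. We write $\overline{x}$, $\Int x$ and $\partial x$ for closure, interior and boundary. A set $x\in\II$ has finitely many connected components, and their closures are pairwise disjoint. Its boundary is finite, and is empty only for $x=0=\emptyset$ and $x=1=\RR$. Also $\partial\cmp x=\partial x$ and $\partial(x\cap y)\subseteq\partial x\cup\partial y$. By convention, $\bigcap\emptyset=\RR$.

For $b,m\in\II$, write $b\sqsubseteq m$ if $b$ is a union of components of $m$. Equivalently, $b$ is a relatively open and closed subset of $m$. Equivalently again, $b\subseteq m$ and $\partial b\subseteq\partial m$.

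\begin{lemma}\label{lem:parts}
Let $b,m,y\in\II$.
\begin{enumerate}
\item[(i)] The relation $\sqsubseteq$ is transitive, and $b\sqsubseteq m$ implies $b\cap y\sqsubseteq m\cap y$.
\item[(ii)] If $b\sqsubseteq y\cap m$ and $\partial b\cap\partial y=\emptyset$, then $b\sqsubseteq m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) is clear from the second description of $\sqsubseteq$. In (ii) we have $b\subseteq m$ and $\partial b\subseteq\partial y\cup\partial m$, hence $\partial b\subseteq\partial m$.
\end{proof}

Item (ii) is the general position principle on which the construction rests: a factor can be discarded if it shares no boundary point with $b$.

\begin{definition}\label{def:partial}
Let $D\subseteq\II$ be finite, with $0,1\in D$, and let $\neg$ be an involution of $D$ with $\neg0=1$. For $d\in D$ and $z\in\RR$, put
\[
\Box d=\cmp\neg d,\qquad \inc d=d\cap\neg d,\qquad D(z)=\{d\in D: z\in\overline{\Box d}\}.
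\]
We call $(D,\neg)$ a \emph{partial negation} if:
\begin{enumerate}
\item[(G1)] $\overline{\Box d}\subseteq\Int d$ for all $d\in D$;
\item[(G2)] whenever $b\in D$, $z\in b$, $E\subseteq D(z)\setminus\{b\}$ and $b\sqsubseteq\bigcap E$, we have $z\in\Int\Box b$.
\end{enumerate}
\end{definition}

The sets $\Box d$ and $\inc d$ need not belong to $D$. Condition (G1) strengthens excluded middle, and (G2) strengthens $\ax{C}$.

Fix a partial negation and a set $s\in\II\setminus D$. Define
\[
L(s)=\{z\in s: s\sqsubseteq\textstyle\bigcap E\text{ for some }E\subseteq D(z)\}.
\]
Let $F(s)$ be the set of $z\in\Int s$ for which there are $b\in D$ and $E\subseteq D(z)\setminus\{b\}$ with
\[
z\in b\setminus\Int\Box b\qquad\text{and}\qquad b\sqsubseteq s\cap\textstyle\bigcap E ,
\]
and put $U(s)=\Int s\setminus F(s)$. The sets $L(s)$ and $U(s)$ are the lower and upper bounds for $\Box s$.

\begin{lemma}\label{lem:bounds}
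The set $L(s)$ is closed, $U(s)$ is open, and $L(s)\subseteq U(s)$.
\end{lemma}

\begin{proof}
For $E\subseteq D$, the set $Z_E=\bigcap_{d\in E}\overline{\Box d}$ is closed, and it lies in $\Int\bigcap E$ by (G1). If $s\sqsubseteq\bigcap E$, then $s\cap Z_E$ is therefore closed and contained in $\Int s$. The set $L(s)$ is the union of these finitely many sets. Similarly, if $b\sqsubseteq s\cap\bigcap E$, then $(b\cap Z_E\cap\Int s)\setminus\Int\Box b$ is closed in $\Int s$. So $F(s)$ is closed in $\Int s$, and $U(s)$ is open.

Suppose that $z\in L(s)\cap F(s)$. Take $b,E$ witnessing $z\in F(s)$, and $E_0\subseteq D(z)$ with $s\sqsubseteq\bigcap E_0$. By Lemma~\ref{lem:parts}(i), $b\sqsubseteq\bigcap(E_0\cup E)$. Moreover $b\notin E_0$, since otherwise $s\subseteq b\subseteq s$ and $s\in D$. By (G2), $z\in\Int\Box b$, a contradiction.
\end{proof}

Let $P$ be a finite set containing the boundaries of $s$ and of all members of $D$. The components of $\RR\setminus P$ are called \emph{cells}. Since $\partial\Box d=\partial\neg d\subseteq P$, the set $D(z)$ is constant on each cell $J$, and we denote it by $D(J)$. Each of the sets $s$, $d$, $\Box d$, $\inc d$, $L(s)$ and $U(s)$ either contains $J$ or is disjoint from it.

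\begin{lemma}[One-step extension]\label{lem:step}
Suppose that $U(s)\neq\emptyset$. Then there is $t\in\II$ such that:
\begin{enumerate}
\item[(T1)] $L(s)\subseteq\Int t$ and $\overline{t}\subseteq U(s)$;
\item[(T2)] $\partial t$ is nonempty and disjoint from $P$;
\item[(T3)] every cell contained in $U(s)\setminus L(s)$ meets both $t$ and $\cmp t$.
\end{enumerate}
For any such $t$, put $y=\cmp t$, $\neg s=y$ and $\neg y=s$. This extends $\neg$ to a partial negation on $D'=D\cup\{s,y\}$.
\end{lemma}

\begin{proof}
The set $L(s)$ is a finite union of closed intervals, possibly degenerate or unbounded, inside the open set $U(s)$. Enlarge each of them slightly at its finite ends. Add a short interval in the interior of every cell contained in $U(s)\setminus L(s)$. If the enlargements and the added intervals are small enough, and are taken half-open, their union $t\in\II$ satisfies (T1), (T3) and $\partial t\cap P=\emptyset$. Since $U(s)$ contains a cell, $t\neq0$. Since $t\subseteq s\neq1$, also $t\neq1$. This gives (T2).

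By (T2), $y\notin D\cup\{s\}$, so $\neg$ is an involution of $D'$. We have $\Box s=t$ and $\Box y=\cmp s$. Condition (G1) for $s$ is the inclusion $\overline t\subseteq\Int s$, and taking complements gives (G1) for $y$.

For (G2), let $b\in D'$, $z\in b$, $E\subseteq D'(z)\setminus\{b\}$ and $b\sqsubseteq\bigcap E$. If $b=y$, then $\partial y\subseteq\partial\bigcap E\subseteq P$, contrary to (T2). So $\partial b\subseteq P$, and by Lemma~\ref{lem:parts}(ii) we may assume that $y\notin E$. Three cases remain.
\begin{itemize}
\item If $b=s$, then $z\in L(s)\subseteq\Int\Box s$.
\item If $b\in D$ and $s\in E$, then $z\in\overline t\subseteq U(s)$. So $z\in\Int s$ and $z\notin F(s)$, which gives $z\in\Int\Box b$.
\item If $b\in D$ and $s\notin E$, then (G2) for $D$ applies.\qedhere
\end{itemize}
\end{proof}

\subsection{The step-by-step construction}
\label{sec:steps}

Start with $D_0=\{0,1\}$, which carries a unique partial negation, and with any nonempty finite set $P_0\subseteq\RR$. At step $n\geq1$, choose
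\[
s_n\in\II\setminus D_{n-1}\qquad\text{with}\qquad\partial s_n\subseteq P_{n-1}.
\]
If $U(s_n)\neq\emptyset$, apply Lemma~\ref{lem:step} with $P=P_{n-1}$ to obtain $y_n=\neg s_n$, and put
\[
D_n=D_{n-1}\cup\{s_n,y_n\},\qquad P_n=P_{n-1}\cup\partial y_n .
\]
A candidate $s_n$ always exists. Indeed, $|D_{n-1}|=2n$ and $|P_{n-1}|\geq n$, so at least $2^{n+1}$ members of $\II$ have their boundary in $P_{n-1}$. Note that $\Box y_n=\cmp s_n$ and $\inc y_n=\inc s_n$. The boundary of $y_n$ is disjoint from $P_{n-1}$, while every other member of $D_n$ has its boundary in $P_{n-1}$.

We must prove that $U(s_n)$ is never empty, whatever choices are made. In this subsection, all indices refer to steps that have already been carried out. The components of $\RR\setminus P_n$ are called \emph{$n$-cells}.

\begin{definition}
Let $x\in\II$, and let $J\subseteq x$ be an $n$-cell.
\begin{enumerate}
\item $J$ is \emph{$n$-forced} for $x$ if $x\sqsubseteq\bigcap E$ for some $E\subseteq D_n(J)$.
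\item $J$ is \emph{$n$-blocked} for $x$ by $b\in D_n$ if $J\subseteq\inc b$ and $b\sqsubseteq x\cap\bigcap E$ for some $E\subseteq D_n(J)$.
\item $J$ is \emph{$n$-free} for $x$ if it is not $n$-blocked for $x$ by any $b\in D_n$.
\end{enumerate}
\end{definition}

We do not assume here that $\partial x\subseteq P_n$. In item 2 we automatically have $b\notin E$, because $J\subseteq\inc b$. For $x=s_{n+1}$, the forced cells are those in $L(x)$, and the free cells are those in $U(x)$. So (T1) and (T3) give, for every $n$-cell $J\subseteq s_{n+1}$,
\begin{align}
J\subseteq\Box s_{n+1}&\iff J\text{ is $n$-forced for }s_{n+1},\label{eq:forced}\\
J\cap\Box s_{n+1}\neq\emptyset&\iff J\text{ is $n$-free for }s_{n+1}.\label{eq:free}
\end{align}
The first of the next two lemmas produces free cells, and the second preserves them.

\begin{lemma}\label{lem:block}
Let $J'$ be an $n$-cell contained in the $(n-1)$-cell $J$, and suppose that $J'$ is $n$-blocked for $x$ by $b$. If $b=y_n$, then $y_n\sqsubseteq x$ and $J'\subseteq\inc s_n$. If $b\neq y_n$, then $J\subseteq x$.
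\end{lemma}

\begin{proof}
Let $b\sqsubseteq x\cap\bigcap E$ as in the definition. If $b=y_n$, then $y_n\notin E$, so $\partial\bigcap E\subseteq P_{n-1}$. Lemma~\ref{lem:parts}(ii) gives $y_n\sqsubseteq x$, and $J'\subseteq\inc y_n=\inc s_n$. If $b\neq y_n$, then $\partial b\subseteq P_{n-1}$, so $J'\subseteq b$ implies $J\subseteq b\subseteq x$.
\end{proof}

\begin{lemma}[Persistence]\label{lem:persist}
Let $x\in\II$, and let $J\subseteq x$ be an $(n-1)$-cell.
\begin{enumerate}
\item[(a)] Suppose that $J$ is not $(n-1)$-forced for $x$, and that $\partial x\subseteq P_{n-1}$. Then some $n$-cell $J'\subseteq J$ is not $n$-forced for $x$.
\item[(b)] Suppose that $J$ is $(n-1)$-free for $x$, and that $y_n\not\sqsubseteq x$ or $J\cap\inc s_n=\emptyset$. Then some $n$-cell $J'\subseteq J$ is $n$-free for $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $s=s_n$ and $y=y_n$. For every $n$-cell $J'\subseteq J$ we have $D_n(J')\setminus\{s,y\}=D_{n-1}(J)$.

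(a) Choose $J'\subseteq J$ disjoint from $\Box s$ if this is possible, and arbitrarily otherwise. Suppose that $x\sqsubseteq\bigcap E$ with $E\subseteq D_n(J')$. By Lemma~\ref{lem:parts}(ii) we may assume that $y\notin E$. Since $J$ is not $(n-1)$-forced for $x$, we have $s\in E$. So $J'\subseteq\Box s$, and by the choice of $J'$ also $J\subseteq\Box s$. By~\eqref{eq:forced}, $s\sqsubseteq\bigcap E_0$ for some $E_0\subseteq D_{n-1}(J)$. Then $x\sqsubseteq\bigcap(E_0\cup(E\setminus\{s\}))$, so $J$ is $(n-1)$-forced for $x$, a contradiction.

(b) Consider the condition
\[
J\subseteq s\quad\text{and}\quad s\sqsubseteq x\cap\textstyle\bigcap E_0\ \text{ for some }E_0\subseteq D_{n-1}(J).\tag{$*$}
\]
If $(*)$ holds, then by Lemma~\ref{lem:parts}(i) any $b\in D_{n-1}$ that blocks $J$ for $s$ also blocks $J$ for $x$. So $J$ is $(n-1)$-free for $s$, and by~\eqref{eq:free} we can choose $J'\subseteq J\cap\Box s$. If $(*)$ fails, choose $J'$ as in (a). In both cases,
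\[
J'\subseteq\Box s\quad\text{implies}\quad x\cap s\sqsubseteq x\cap\textstyle\bigcap E_0\ \text{ for some }E_0\subseteq D_{n-1}(J).\tag{$**$}
\]
This is immediate if $(*)$ holds. Otherwise $J'\subseteq\Box s$ implies $J\subseteq\Box s$, and we use~\eqref{eq:forced} and Lemma~\ref{lem:parts}(i).

Suppose that $J'$ is $n$-blocked for $x$ by $b$, with $b\sqsubseteq x\cap\bigcap E$ and $E\subseteq D_n(J')$. By Lemma~\ref{lem:block} and the hypothesis, $b\neq y$. So we may again assume that $y\notin E$. If $b=s$, then $s\notin E$ and $J\subseteq s$, so $(*)$ holds. But then $J'\subseteq\Box s$, contrary to $J'\subseteq\inc s$. Hence $b\in D_{n-1}$ and $J\subseteq\inc b$. Since $J$ is $(n-1)$-free for $x$, we have $s\in E$, so $J'\subseteq\Box s$. By $(**)$,
\[
b\sqsubseteq x\cap\textstyle\bigcap\bigl(E_0\cup(E\setminus\{s\})\bigr).
\]
Thus $J$ is $(n-1)$-blocked for $x$, a contradiction.
\end{proof}

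It would now be natural to look for a free cell next to the most recently introduced boundary point of $x$. This fails when some $y_k$ is a union of components of $x$, because $y_k$ then blocks all of $\inc y_k$. We therefore remove these regions first.

\begin{proposition}\label{prop:room}
If $x\in\II\setminus D_n$ and $\partial x\subseteq P_n$, then some $n$-cell is $n$-free for $x$. Consequently, the construction never stops.
\end{proposition}

\begin{proof}
Let $I=\{k: 1\leq k\leq n,\ y_k\sqsubseteq x\}$. Since $x\neq1$, every component of $x$ has a boundary point. The sets $y_k$ have pairwise disjoint boundaries, so those with $k\in I$ are pairwise disjoint. Put
\[
e=x\setminus\bigcup_{k\in I}y_k,\qquad K=x\setminus\bigcup_{k\in I}\inc s_k=e\cup\bigcup_{k\in I}\cmp s_k .
\]
Here $e\sqsubseteq x$ and $\emptyset\neq\cmp s_k\subseteq y_k$. Hence the sets $e$ and $\cmp s_k$, for $k\in I$, have pairwise disjoint closures, and
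\[
\partial K=\partial e\cup\bigcup_{k\in I}\partial s_k\subseteq P_n .
\]
Also $K\neq\emptyset$, since $x\neq0$. For each $k\leq n$, either $y_k\not\sqsubseteq x$ or $K\cap\inc s_k=\emptyset$. By Lemma~\ref{lem:persist}(b), it therefore suffices to find $j\leq n$ and a $j$-cell in $K$ that is $j$-free for $x$.

Let $j$ be least such that $\partial K\subseteq P_j$. If $j=0$, any $0$-cell in $K$ will do, since $\inc0=\inc1=\emptyset$. Assume that $j\geq1$. Choose $a\in\partial K\cap\partial y_j$, let $J$ be the $(j-1)$-cell containing $a$, and let $J'\subseteq J$ be the $j$-cell in $K$ with endpoint $a$. By Lemma~\ref{lem:block}, $J'$ is not blocked for $x$ by $y_j$, and it is $j$-free for $x$ provided that
\begin{equation}\label{eq:goal}
J\not\subseteq x .
\end{equation}
If $a\in\partial e$, then $a\in\partial x$, and \eqref{eq:goal} holds. So suppose that $a\in\partial s_k$ with $k\in I$. Then $j<k$, because $\partial s_k\subseteq P_{k-1}$. Moreover $\partial s_k\subseteq\partial K\subseteq P_j$.

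\medskip\noindent
\textbf{Fact 1:} $y_j\not\sqsubseteq s_k$.

\smallskip\noindent
\emph{Proof of Fact 1:} Since $x\notin D_n$, we have $x\neq y_k$. So $e\neq\emptyset$ or $I\neq\{k\}$, and $K\setminus y_k$ is a nonempty union of components of $K$. It therefore contains a $j$-cell $J_0$, and $J_0\subseteq\cmp y_k=\Box s_k$. By~\eqref{eq:forced}, every $(k-1)$-cell in $J_0$ is $(k-1)$-forced for $s_k$. By Lemma~\ref{lem:persist}(a), applied at the steps $j+1,\dots,k-1$, the cell $J_0$ must already be $j$-forced for $s_k$. Thus $s_k\sqsubseteq\bigcap E$ for some $E\subseteq D_j$.

Now $a\in\partial s_k$, and $y_j$ is the only member of $D_j$ with $a$ in its boundary. So $y_j\in E$, whence $s_k\subseteq y_j$. Since $s_k\notin D_{k-1}$, this inclusion is strict. This proves Fact~1.

\medskip\noindent
\textbf{Fact 2:} $J$ meets $\Box s_k$.

\smallskip\noindent
\emph{Proof of Fact 2:} Let $J''\subseteq J$ be the $j$-cell in $s_k$ with endpoint $a$. Since $a\in\partial s_k$, we have $J\not\subseteq s_k$. By Lemma~\ref{lem:block} and Fact~1, $J''$ is $j$-free for $s_k$. For $j<l<k$ we have $y_l\not\sqsubseteq s_k$, because $\partial s_k\subseteq P_j$. By Lemma~\ref{lem:persist}(b), some $(k-1)$-cell in $J''$ is $(k-1)$-free for $s_k$. By~\eqref{eq:free}, this cell meets $\Box s_k$. This proves Fact~2.

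\medskip
The interval $J$ meets $\cmp y_k$ by Fact~2. It also meets $\cmp s_k\subseteq y_k$, since $a\in\partial s_k$. As $J$ is connected and $y_k$ is a union of components of $x$, we obtain~\eqref{eq:goal}.

Finally, taking $x=s_{n+1}$ shows that $U(s_{n+1})\neq\emptyset$. So step $n+1$ can be carried out.
\end{proof}

\subsection{The limit algebra}

\begin{theorem}\label{thm:main}
There is a countably infinite Boolean subalgebra $B$ of $\II$ with an operation $\neg$ that satisfies~\eqref{eq:three} and has $x\wedge\neg x\neq0$ for all $x\notin\{0,1\}$. In particular, $\RCw$ is paraconsistent.
\end{theorem}

\begin{proof}
Run the construction of Section~\ref{sec:steps}. Finitely many initial choices of $s_n$ may be arbitrary. After them, always choose $s_n\notin D_{n-1}$ with $\partial s_n\subseteq P_m$ for the least possible $m$. Only finitely many members of $\II$ have their boundary in a given $P_m$, so
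\[
B:=\bigcup_n D_n=\Bigl\{x\in\II:\partial x\subseteq\bigcup_n P_n\Bigr\}.
\]
This is a countably infinite Boolean subalgebra of $\II$, and the partial negations combine into an involution $\neg$ of $B$. By (G1), $\Box x\subseteq x$, which is excluded middle.

To verify $\ax{C}$, let $z\in\Box x\cap\Box y$ and $b=x\cap y$. If $b\in\{x,y\}$, then $z\in\Box b$. Otherwise take $n$ with $x,y,b\in D_n$, and apply (G2) with $E=\{x,y\}$. Hence \eqref{eq:three} holds.

If $x\notin\{0,1\}$, then $x$ has a boundary point. This point lies in $\overline x$ but, by (G1), not in $\overline{\Box x}$. So $\inc x\neq0$. Setting $\con x=\cmp\inc x$ gives a paraconsistent model of $\RCw$.
\end{proof}

The freedom in the initial steps yields more. A formula has \emph{degree at most one} if no occurrence of $\neg$ or $\circ$ lies in the scope of another such occurrence, where $\bot$ and $\top$ count as constants. De Morgan laws and the axioms $\ax{ca_\#}$ are examples.

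\begin{theorem}\label{thm:degree}
A formula of degree at most one is a theorem of $\RCw$ if and only if it is a theorem of $\RmbC(\mathrm{ciw},\mathrm{ca}_\wedge,\con\top)$.
\end{theorem}

\begin{proof}
In a model of $\RCw$ we have $\neg1=\neg\neg0=0$, so $\con\top$ is a theorem. This gives one direction.

Conversely, let $\varphi$ have degree at most one. Suppose that $v(\varphi)\notin u$, where $v$ is a valuation in a member of $\BI(\mathrm{ciw},\mathrm{ca}_\wedge,\con\top)$ and $u$ is an ultrafilter. Let $A$ be the finite Boolean subalgebra generated by the values of the variables of $\varphi$. Let $a$ be its atom in $u$, and put $W=\{x\in A:\Box x\in u\}$. Then $W$ contains $1$, is closed under meets, and consists of elements above $a$.

Cut $\RR$ into half-open intervals at a nonempty finite set $P_0$. Label these intervals by atoms of $A$, so that all atoms occur and any two distinct atoms label some pair of adjacent intervals. This identifies $A$ with a Boolean subalgebra of $\II$ in which
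\begin{equation}\label{eq:adjacent}
0\neq b\sqsubseteq m\quad\text{implies}\quad b=m\qquad(b,m\in A).
\end{equation}
Run the construction with $s_1,\dots,s_r$ enumerating $A\setminus\{0,1\}$. From now on, $\Box$ and $\bullet$ refer to the resulting algebra $B$. We find $n$-cells $J_n$ with $a\supseteq J_0\supseteq\dots\supseteq J_r$ such that, for $1\leq i\leq n$,
\[
J_n\subseteq\Box s_i\iff s_i\in W .
\]
Any $0$-cell in $a$ serves as $J_0$. Let $J=J_{n-1}$ be given, so that $D_{n-1}(J)\cap A=D_{n-1}\cap W$. The boundaries of the sets $y_i$ are pairwise disjoint and miss $P_0$.

\emph{Case $s_n\in W$.} Then $J\subseteq s_n$. Suppose that $J$ is $(n-1)$-blocked for $s_n$ by $b$, with $b\sqsubseteq s_n\cap\bigcap E$. As $b\notin E$, comparing boundaries shows that $b$ is none of the $y_i$. So $b\in A$, and by Lemma~\ref{lem:parts}(ii) we may remove all $y_i$ from $E$. By~\eqref{eq:adjacent}, $b=s_n\cap\bigcap E\in W$. Then $J\subseteq\Box b$, a contradiction. So $J$ is free for $s_n$, and \eqref{eq:free} provides $J_n\subseteq J\cap\Box s_n$.

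\emph{Case $s_n\notin W$.} If $J\subseteq\Box s_n$, then $s_n\sqsubseteq\bigcap E$ for some $E\subseteq D_{n-1}(J)$, by~\eqref{eq:forced}. Removing the $y_i$ from $E$ and using~\eqref{eq:adjacent} gives $s_n\in W$, a contradiction. So we can take $J_n\subseteq J\setminus\Box s_n$.

Fix $z\in J_r$. For $x\in A$, we have $z\in x$ if and only if $x\in u$, and $z\in\Box x$ if and only if $x\in W$. Give the variables of $\varphi$ the same values in $A\subseteq B$ as before. Since $\varphi$ has degree at most one, each of its subformulas holds at $z$ exactly when its original value lies in $u$. Hence $B$ refutes $\varphi$.
\end{proof}

\section{The limits of paraconsistency over \texorpdfstring{$\RmbC(\mathrm{ciw})$}{RmbC(ciw)}}
\label{sec:limits}

Throughout this section we work in $\BI(\mathrm{ciw})$ and use~\eqref{eq:basic} freely.

\subsection{Reduction to eight conditions}

Besides $\ax{C}$, consider the conditions
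\[
\ax{M}\quad x\leq y\ \Rightarrow\ \Box x\leq\Box y,\qquad\qquad
\ax{H}\quad x\leq y\ \Rightarrow\ \inc x\leq\inc y .
\]
Note that $\ax{M}$ says that $\neg$ reverses the order. We also use the following forms of four axioms:
\[
\ax{cf}\ \ \cmp x\leq\Box\neg x,\qquad
\ax{i1}\ \ \cmp x\leq\Box\con x,\qquad
\ax{i2}\ \ \Box x\leq\Box\con x,\qquad
\ax{cl}\ \ \inc\inc x=0 .
\]

\begin{lemma}\label{lem:reduce}
Each axiom in the left column is equivalent to the condition on its right.
\[
\begin{array}{|l|l|}
\hline
\ax{ca_\wedge},\ \ax{n^l_\wedge}&\ax{C}\\
\ax{ca_\vee},\ \ax{n^r_\wedge},\ \ax{n^l_\vee}&\ax{M}\\
\ax{o^1_\wedge},\ \ax{o^2_\wedge},\ \ax{n^r_\vee},\ \ax{n^r_\to}&\ax{H}\\
\ax{a_\neg}&\ax{cf}\\
\ax{ci},\ \ax{a_\circ}&\ax{i1}\text{ and }\ax{i2}\\
\ax{ca_\to},\ \ax{n^l_\to},\ \ax{o^1_\vee},\ \ax{o^2_\vee},\ \ax{o^1_\to},\ \ax{o^2_\to}&\inc x=0\\
\hline
\end{array}
\]
\end{lemma}

\begin{proof}
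The first row was treated in Section~\ref{sec:axioms}.

\emph{Second row.} Each of $\ax{n^r_\wedge}$ and $\ax{n^l_\vee}$ says that $\neg$ reverses the order. If $\ax{ca_\vee}$ holds and $x\leq y$, then $\Box x\leq y\wedge\con x\wedge\con(y\wedge\cmp x)\leq\Box y$. Conversely, $\ax{M}$ gives $\con x\wedge\con y\wedge(x\vee y)\leq\Box x\vee\Box y\leq\Box(x\vee y)$, and $\ax{ca_\vee}$ follows.

\emph{Third row.} The first two axioms restate $\ax{H}$. Let $x\leq y$. Then $\ax{n^r_\vee}$ gives $\inc x\leq\neg x\wedge\neg(y\wedge\cmp x)\leq\neg y$, and $\ax{n^r_\to}$ gives
\[
\inc x\leq(y\to x)\wedge\neg x\leq\neg((y\to x)\to x)=\neg y .
\]
In both cases $\inc x\leq\inc y$. Conversely, $\ax{H}$ gives, for all $x,y$,
\[
\neg x\wedge\neg y\wedge(x\vee y)\leq\inc x\vee\inc y\leq\inc(x\vee y),\qquad
x\wedge\neg y\wedge(x\to y)\leq\inc y\leq\inc(x\to y),
\]
and these imply the two axioms.

\emph{Fourth and fifth rows.} Axiom $\ax{a_\neg}$ says that $\neg x\wedge\neg\neg x\leq x$. Since $\cmp\neg x\leq x$, this is $\ax{cf}$. Both $\ax{ci}$ and $\ax{a_\circ}$ say that $\inc\con x=0$, and $\ax{ci}$ is the conjunction of $\ax{i1}$ and $\ax{i2}$.

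\emph{Last row.} All six axioms hold if $\bullet$ is identically $0$. Conversely, substituting $0$ in the antecedent of $\ax{o^1_\vee}$, $\ax{o^2_\vee}$ or $\ax{o^2_\to}$ shows that $\circ$ is identically $1$. Substituting $0$ for $\beta$ in $\ax{ca_\to}$ or $\ax{o^1_\to}$ gives $\cmp x\leq\con x\leq\con\cmp x$. The same substitution in $\ax{n^l_\to}$ gives $\neg\cmp x\leq x$. In each of these three cases, $\inc\cmp x=0$ for all $x$.
\end{proof}

Call the six axioms in the last row \emph{explosive}. If $Ax\subseteq\mathcal A$ contains none of them, let
\[
Ax^*\subseteq\{\mathrm{C},\mathrm{M},\mathrm{H},\mathrm{ce},\mathrm{cf},\mathrm{cl},\mathrm{i1},\mathrm{i2}\}
\]
be obtained from $Ax$ by making the replacements in the table.

\subsection{Explosive and paraconsistent combinations}

The explosiveness of $\ax{ca_\to}$ above, and item (b) below, are due to Coniglio and Mallea~\cite[Section~3.2]{CMa}. Item (c) is Fitch's knowability argument~\cite{Fitch}. Item (e) uses the derivation of $\ax{ci}$ from $\ax{cl}$ and $\ax{cf}$ in~\cite{CCF}. Item (f) uses the familiar fact that a monotone modality with the Brouwerian axiom preserves meets.

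\begin{lemma}\label{lem:explode}
Each of the sets $\{\mathrm{cf}\}$, $\{\mathrm{i1}\}$, $\{\mathrm{cl},\mathrm{ce}\}$ and $\{\mathrm{cl},\mathrm{i2}\}$ implies $\neg1=0$. Each of the following implies $\inc x=0$ for all $x$:
\[
\begin{array}{lll}
\text{(a) }\mathrm{H},\ \neg1=0;\qquad&\text{(b) }\mathrm{M},\ \mathrm{cl};\qquad&\text{(c) }\mathrm{M},\ \mathrm{ce},\ \neg1=0;\\
\text{(d) }\mathrm{C},\ \mathrm{cf},\ \mathrm{i1};&\text{(e) }\mathrm{C},\ \mathrm{cf},\ \mathrm{cl};\qquad&\text{(f) }\mathrm{M},\ \mathrm{cf},\ \mathrm{i1};\\
\text{(g) }\mathrm{C},\ \mathrm{cf},\ \mathrm{ce},\ \mathrm{i2}.&&
\end{array}
\]
\end{lemma}

\begin{proof}
Both $\ax{cf}$ and $\ax{i1}$ give $\neg1=0$ at $x=0$. Put $k=\neg1=\inc1$. By $\ax{cl}$, $\neg k=\cmp k$ and $\con k=1$. Then $\ax{ce}$ gives $1\leq\neg k=\cmp k$, and $\ax{i2}$ gives $k=\neg\con k\leq\neg k=\cmp k$. In either case $k=0$.

(a) We have $\inc x\leq\inc1=0$.

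(b) We have $\inc x=\Box\inc x\leq\Box x$, and $\inc x$ is disjoint from $\Box x$.

(c) We have $\Box\inc x\leq\Box x\wedge\inc x=0$. Hence $\inc x\leq\neg\neg\inc x=\neg1=0$.

(d) Since $\con x\wedge\neg x=\cmp x$, we get $\cmp x\leq\Box\con x\wedge\Box\neg x\leq\Box\cmp x$ for all $x$.

(e) By $\ax{cl}$, $\con x=\neg\inc x$. So $\neg\con x\leq\inc x\leq x$ by $\ax{cf}$, and (d) applies.

(f) Put $w=\neg x\vee\neg y$. Then $\neg w\leq\neg\neg x\wedge\neg\neg y\leq x\wedge y$, so $\neg(x\wedge y)\leq\neg\neg w\leq w$. Thus $\ax{C}$ holds, and (d) applies.

(g) We have $\Box x=\Box x\wedge\Box\con x\leq\Box(x\wedge\con x)=\Box\Box x$. Since $\Box$ is injective, $x=\Box x$.
\end{proof}

\begin{example}\label{ex:models}
Each of the following seven sets has a paraconsistent model. For $S_1,\dots,S_5$, take the finite Boolean algebra with the indicated atoms, and let $\bullet$ be $0$ except where stated.
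\[
\begin{array}{|l|l|l|}
\hline
\text{conditions}&\text{atoms}&\text{nonzero values of }\bullet\\
\hline
S_1=\{\mathrm{C},\mathrm{M},\mathrm{H},\mathrm{ce},\mathrm{i2}\}&1&\inc1=1\\
S_2=\{\mathrm{C},\mathrm{H},\mathrm{cl}\}&a,b&\inc1=a\\
S_3=\{\mathrm{C},\mathrm{M},\mathrm{cf},\mathrm{i2}\}&a,b&\inc a=a,\ \inc b=b\\
S_4=\{\mathrm{C},\mathrm{M},\mathrm{i1},\mathrm{i2}\}&a,b&\inc a=a\\
S_5=\{\mathrm{C},\mathrm{ce},\mathrm{cl},\mathrm{i1},\mathrm{i2}\}&a,b,c&\inc(a\vee c)=\inc(b\vee c)=c\\
\hline
S_6=\{\mathrm{ce},\mathrm{cf},\mathrm{cl},\mathrm{i1},\mathrm{i2}\}&\multicolumn{2}{l|}{\text{the model of \cite[Proposition 3.11]{CFT}}}\\
S_7=\{\mathrm{C},\mathrm{ce},\mathrm{cf}\}&\multicolumn{2}{l|}{\text{the model of Theorem~\ref{thm:main}}}\\
\hline
\end{array}
\]
\end{example}

In the five finite algebras, $\bullet$ is nonzero only at $1$ or at coatoms. So either $x\wedge y\in\{x,y\}$ or $\Box(x\wedge y)=x\wedge y$, and $\ax{C}$ holds. The other conditions are checked as follows.
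\begin{itemize}
\item For $S_1$, we have $\Box x=0$, $\neg x=1$ and $\inc x=x$ for all $x$.
\item For $S_2$, the map $\bullet$ vanishes below $1$, and in particular at $a$.
\item For $S_3$, we have $\Box1=1$, and $\Box x=0$ for $x\neq1$. Also $\neg\neg x=\Box x$ and $\con1=1$.
\item For $S_4$, the map $\Box$ is monotone. Also $\con x\in\{b,1\}$, so $\inc\con x=0$.
\item For $S_5$, we have $\inc x\in\{0,c\}$, so $\inc\inc x=\inc\con x=0$. Moreover $\neg\neg a=a\vee c$ and $\neg\neg b=b\vee c$, while $\neg\neg$ fixes all other elements.
\end{itemize}
The algebras for $S_2$ and $S_4$ appear in~\cite{CMa}. The model for $S_6$ is $\wp(\mathbb Z)$, where $\neg$ exchanges $(-\infty,n]$ with $[n,\infty)$ for each $n$, and is the complement on all other sets. This is an involution. Each $\inc x$ has at most one element, so $\inc\inc x=\inc\con x=0$.

\subsection{The classification}

\begin{theorem}\label{thm:class}
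Let $Ax\subseteq\mathcal A$. The logic $\RmbC(\{\mathrm{ciw}\}\cup Ax)$ is paraconsistent if and only if $Ax$ contains none of the six explosive axioms and $Ax^*$ is contained in one of $S_1,\dots,S_7$. Exactly seven logics are maximal among the paraconsistent logics of this form, and $\RCw$ is one of them.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:reduce} and Example~\ref{ex:models}. Conversely, suppose that the logic is paraconsistent. Then $Ax$ contains no explosive axiom. We apply Lemma~\ref{lem:explode} to $S=Ax^*$.

\emph{Case $\mathrm H\in S$.} By (a), $\mathrm{cf},\mathrm{i1}\notin S$. If $\mathrm{cl}\notin S$, then $S\subseteq S_1$. If $\mathrm{cl}\in S$, then (a) and (b) exclude $\mathrm{ce}$, $\mathrm{i2}$ and $\mathrm M$, so $S\subseteq S_2$.

\emph{Case $\mathrm H\notin S$ and $\mathrm M\in S$.} By (b), $\mathrm{cl}\notin S$. If $\mathrm{ce}\in S$, then (c) excludes $\mathrm{cf}$ and $\mathrm{i1}$, so $S\subseteq S_1$. Otherwise (f) gives $S\subseteq S_3$ or $S\subseteq S_4$.

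\emph{Case $\mathrm H,\mathrm M\notin S$.} If $\mathrm{cf}\notin S$, then $S\subseteq S_5$. If $\mathrm C\notin S$, then $S\subseteq S_6$. If $\mathrm C,\mathrm{cf}\in S$, then (d) and (e) exclude $\mathrm{i1}$ and $\mathrm{cl}$, and (g) gives $S\subseteq S_3$ or $S\subseteq S_7$.

No $S_i$ is contained in another. Hence adding any further condition to an $S_i$ causes explosion, and the seven logics are distinct and maximal in the family. The logic of $S_7$ is $\RCw$.
\end{proof}

The set $S_3$ corresponds to the modal logic $\mathbf{S5}$, whose maximality with respect to axioms of this kind was established in~\cite{AZ}. Only $S_6$ and $S_7$ contain both double negation laws, which gives the following.

\begin{corollary}
Every paraconsistent extension of $\RCbr$ by axioms from $\mathcal A$ is contained in $\mathrm{RCie}$ or in $\RCw$. Of the six De Morgan implications, $\ax{n^l_\wedge}$ is the only one that can be added to $\RCbr$ without explosion.
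\end{corollary}

The special role of conjunction does not depend on the choice of primitive connectives. For a truth function $g:\{0,1\}^n\to\{0,1\}$, its \emph{propagation axiom} is
\[
(\mathrm{ca}_g)\qquad(\con\alpha_1\wedge\dots\wedge\con\alpha_n)\to\con g(\alpha_1,\dots,\alpha_n).
\]
By replacement, it does not matter which Boolean formula is used to express $g$.

\begin{theorem}\label{thm:unique}
The logic $\RCbr+(\mathrm{ca}_g)$ equals $\RCbr$ if $g$ is a constant or a projection. It equals $\RCw$ if $g$ is the conjunction of at least two of its arguments. For every other $g$ it is explosive.
\end{theorem}

\begin{proof}
In models of $\RCbr$ we have $\con0=\con1=1$. Hence $(\mathrm{ca}_g)$ implies $(\mathrm{ca}_h)$ whenever $h$ is obtained from $g$ by identifying variables and substituting constants. The first two assertions follow, the second also using iteration of $\ax{ca_\wedge}$. For the third we use a standard case distinction, going back to Post~\cite{Post}.

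If $g$ is not monotone, substituting constants for all but one variable yields the complement. Then $\cmp x\leq\con x\leq\con\cmp x$, so $\inc\cmp x=0$ for all $x$.

If $g$ is monotone but is not a constant, a projection or a conjunction, then there are two distinct minimal sets $X,Y$ of variables whose truth makes $g$ true. Substitute $1$ for the variables in $X\cap Y$, $x$ for those in $X\setminus Y$, $y$ for those in $Y\setminus X$, and $0$ for the rest. The result is $x\vee y$. So $\ax{M}$ holds, and Lemma~\ref{lem:explode}(c) applies.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

Over classical positive logic, a paraconsistent negation with replacement can satisfy excluded middle, both double negation laws and one De Morgan implication (Theorem~\ref{thm:main}). None of the other five implications can be added or used instead. The resulting logic $\RCw$ is one of the seven maximal paraconsistent extensions of $\RmbC(\mathrm{ciw})$ by axioms from $\mathcal A$ (Theorem~\ref{thm:class}). It is also the only proper paraconsistent extension of $\RCbr$ by propagation axioms for truth functions (Theorem~\ref{thm:unique}). These maximality statements are relative to the stated families of axioms, and the classification assumes $\ax{ciw}$.

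Two questions about $\RCw$ remain open. The first is whether it is decidable. Its finite models are all explosive by~\cite{CMa}, so Theorem~\ref{thm:main} shows that it lacks the finite model property. The second is whether it has a paraconsistent model on a complete Boolean algebra, and in particular a paraconsistent neighborhood frame. The proof of Proposition~\ref{prop:room} selects a most recently introduced boundary point, and an infinite union of intervals need not have one.

\begin{thebibliography}{99}

\bibitem{AKZ} A. Avron, B. Konikowska and A. Zamansky. Modular construction of cut-free sequent calculi for paraconsistent logics. In \emph{Proceedings of LICS 2012}, pages 85--94. IEEE, 2012.

\bibitem{AZ} A. Avron and A. Zamansky. Paraconsistency, self-extensionality, modality. \emph{Logic Journal of the IGPL}, 28(5):851--880, 2020.

\bibitem{Beziau} J.-Y. B\'eziau. Idempotent full paraconsistent negations are not algebraizable. \emph{Notre Dame Journal of Formal Logic}, 39(1):135--139, 1998.

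\bibitem{CCF} W. Carnielli, M. E. Coniglio and D. Fuenmayor. Logics of formal inconsistency enriched with replacement: an algebraic and modal account. \emph{The Review of Symbolic Logic}, 15(3):771--806, 2022. arXiv:2003.09522.

\bibitem{CM} W. Carnielli and J. Marcos. A taxonomy of C-systems. In \emph{Paraconsistency: The Logical Way to the Inconsistent}, pages 1--94. Marcel Dekker, 2002.

\bibitem{CFT} M. E. Coniglio, M. Figallo and R. R. Testa. Paraconsistent belief revision: a replacement-enriched LFI for epistemic entrenchment. arXiv:2412.06117.

\bibitem{CMa} M. E. Coniglio and H. F. Mallea. Self-extensional logics of formal inconsistency: Decidability and limits for paraconsistency. arXiv:2608.28443, 2026.

\bibitem{Fitch} F. B. Fitch. A logical analysis of some value concepts. \emph{The Journal of Symbolic Logic}, 28(2):135--142, 1963.

\bibitem{HH} R. Hirsch and I. Hodkinson. Step by step -- building representations in algebraic logic. \emph{The Journal of Symbolic Logic}, 62(1):225--279, 1997.

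\bibitem{Post} E. L. Post. \emph{The Two-Valued Iterative Systems of Mathematical Logic}. Princeton University Press, 1941.

\bibitem{Urbas} I. Urbas. Paraconsistency and the C-systems of da Costa. \emph{Notre Dame Journal of Formal Logic}, 30(4):583--597, 1989.

\end{thebibliography}

\end{document}
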